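# A Randomized Constraint-Reduced Algorithm for Semidefinite Optimization Problems, with Nearly Linear Work for Many Small Dense Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized constraint-reduced interior point method for semidefinite optimization problems with $m$ independent equality constraints whose $n\times n$ data matrices have $p$ diagonal blocks. It needs no feasible starting point, only a bound $\rho$ on the data and on some complementary optimal pair. With high probability it reaches tolerance $\epsilon$ in $O(\sqrt n\,L)$ iterations, where $L=\ln(n\rho/\epsilon)$, and each iteration reads only $\tilde O(\sqrt p+m)$ blocks. The algorithm of Park and O'Leary (2015) has a bound of $O(nL)$ iterations and may use every block in each of them. For dense blocks of common order $d\le m$, and $p\ge m^4$, our total number of real arithmetic operations is $\tilde O(\sqrt d\,L)$ times the size of the input. For blocks of bounded order it is $\tilde O((nm+m^3\sqrt n)L)$. The best earlier semidefinite bound of this form known to us has $m^6$ in place of $m^3$.

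**Keywords:** semidefinite programming, interior point methods, constraint reduction, block diagonal structure, randomized algorithms, arithmetic complexity.
**AMS Classification:** 90C22, 90C51, 65K05, 68W20

## 1 Introduction

This paper develops a *primal-dual* interior point method (IPM) for block diagonal semidefinite programming (SDP) in which the amount of constraint reduction is guaranteed. We bound the number of iterations, the number of blocks read in each iteration, and the total work. Throughout, $\tilde O$ hides powers of $\ln(nL/\delta)$, where $\delta$ is the probability of failure. A *sweep* is one pass through all the blocks.

Constraint reduction builds the Newton equations from a small part of the data. For linear programming (LP) it was studied by Dantzig and Ye [8] and by Tits, Absil, and Woessner [22], among others. Jung, O'Leary, and Tits [11] treated convex quadratic programming.

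Park and O'Leary [17] brought constraint reduction to block diagonal SDP by modifying a method of Potra and Sheng [19]. They proved a bound of $O(n\ln(\epsilon_0/\epsilon))$ iterations, where $\epsilon_0$ measures the initial gap and residuals. In our notation this is $O(nL)$. Park [16] later added superlinear local convergence. The theorem of [17] does not bound the number of blocks retained, and every block is updated at every iteration. Its worst-case bound on the work is therefore no better than that of the unreduced method.

Provable savings are known for LP. Karmarkar [12] updated only those terms of the Schur complement matrix that had changed appreciably. Clarkson [4] sampled constraints, Cohen, Lee, and Song [6] sampled the step, and Dexter et al. [9] used sketched preconditioners in a *predictor-corrector* method. Van den Brand et al. [3, 1] reached $\tilde O(nm+m^{2.5})$ operations. In this paragraph and the next, the quoted operation counts also hide logarithms of the accuracy.

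For SDP, Jiang et al. [10] lowered the cost of the $O(\sqrt n\,L)$ iterations of the classical method. Song and Zhang [20] constructed a barrier that needs only $\tilde O(\sqrt m\,L)$ iterations. Their running time is stated for unstructured matrices. Even at one sweep per iteration, it would give a bound of $\tilde O(\sqrt m\,L)$ sweeps. The closest earlier result is that of Liu, Peng, Tang, Weng, and Yang [14]. They optimize over products of convex sets of bounded dimension, which covers SDP with blocks of bounded order, in $\tilde O(nm+m^6\sqrt n)$ operations.

Our main result is Theorem 3.3. Suppose that the blocks have order at most $d$, and let $c=O(md^2+d^3)$ be the cost of handling one block. Under Assumption 2.1 below, with probability at least $1-\delta$, we meet the termination criterion of [17] in $O(\sqrt n\,L)$ iterations. Each iteration reads $\tilde O(\sqrt p+m)$ blocks, and the total number of operations is
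$$\tilde O\Big(\sqrt n\,L\,\big[(\sqrt p+m)c+m^3\big]\Big).$$
The iteration count is the classical one. The contribution is that it can be attained while leaving almost every block unread at each iteration, when $p$ is much larger than $m$.

For dense blocks of equal order and $p\ge m^4$, the work is that of $\tilde O(\sqrt d\,L)$ sweeps. This improves on $\tilde O(\sqrt m\,L)$ when $d$ is much smaller than $m$. For bounded $d$, we replace the $m^6$ of [14] by $m^3$, so the nearly linear range widens from $n\ge m^{10}$ to $n\ge m^4$. We claim no improvement over [1] for LP, or over [20] for problems with a few large blocks.

Several of our tools are borrowed. Centrality is measured block by block, as by Lee, Song, and Zhang [13]. Van den Brand et al. [2, 1] sample the primal step and carry the resulting infeasibility to the next iteration, and our tree sampler follows the approach of [1]. Leverage scores are estimated by random probes, as by Spielman and Srivastava [21].

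The ingredient that we believe to be new in an IPM is the primal update. It resembles the gradient estimator of Cutkosky and Orabona [7], but each block is damped and sampled according to its own movement. Every block then stays centered on its own. There is no need to detect changed slacks or to maintain leverage scores.

Section 2 states the algorithm. Section 3 establishes its convergence and complexity, and Section 4 lists limitations and open questions. The technical proofs are in the Appendix.

## 2 Interior Point Methods for Block Diagonal SDP

Table 1 collects our notation. We consider the pair

$$\text{Primal SDP:}\quad \min_X\ C\bullet X\quad\text{s.t.}\quad \mathcal AX=b,\quad X\succeq0,\tag{1}$$
$$\text{Dual SDP:}\quad \max_{y,Z}\ b^Ty\quad\text{s.t.}\quad \mathcal A^*y+Z=C,\quad Z\succeq0.\tag{2}$$

| Symbol | Meaning |
|---|---|
| $A\bullet B$ | $\operatorname{tr}(AB^T)$ |
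| $\mathcal AX$, $\mathcal A^*y$ | $(A_i\bullet X)_{i=1}^m$ and $\sum_i y_iA_i$ |
| $A_{ij},\,C_j,\,X_j,\,Z_j$ | the $j$th diagonal blocks, of order $n_j$ |
| $\mathcal A_j$, $\mathcal A_j^*$ | the maps $\mathcal A$, $\mathcal A^*$ for block $j$ |
| $n$, $d$ | $\sum_j n_j$ and $\max_j n_j$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | the 2-norm and the Frobenius norm |
| $\lVert\mathcal A\rVert$ | $\max\{\lVert\mathcal AX\rVert:\lVert X\rVert_F=1\}$ |
| $\lVert v\rVert_M$ | $(v^TMv)^{1/2}$, for a vector $v$ |
| $\lvert S\rvert_P$ | $\lVert P^{1/2}SP^{1/2}\rVert_F$, for a symmetric matrix $S$ and $P\succ0$ |

Table 1: Notation.

The matrices $A_i$, $C$, $X$, and $Z$ are symmetric and share a partition into $p$ diagonal blocks. Let $\operatorname{nnz}$ count nonzero entries, and put
$$c:=m+d^3+\max_j\sum_{i=1}^m\operatorname{nnz}(A_{ij}).$$
It takes $O(c)$ operations to apply $\mathcal A_j$ or $\mathcal A_j^*$, or to multiply or factor matrices of order $n_j$.

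**Assumption 2.1.** *The matrices $A_i$ are linearly independent. There is a feasible triple $(X^*,y^*,Z^*)$ with $X^*\bullet Z^*=0$, and we know a number*
$$\rho\ge\max(1,\|X^*\|,\|Z^*\|,\|C\|,\|\mathcal A\|).$$

The Slater condition assumed in [17] implies that such a triple exists. The complexity theorem there also uses a bound on $\|X^*\|$ and $\|Z^*\|$. Until Section 3.3 we use only linear independence, and we start on the central path.

We count exact real operations. A square root, a logarithm, or a uniform or normal random number costs one operation. A Poisson variable with value $N$ can then be generated in $O(1+N)$ operations.

### 2.1 The Newton Direction

We store the scaled primal matrix $Y=X/\tau$, the vector $y$, and the path parameter $\tau$. The slack $Z:=C-\mathcal A^*y$ is defined by $y$, and a block of it is computed only when needed. The central path equations become
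$$\mathcal AY=b/\tau,\qquad Y_j=Z_j^{-1}\quad(j=1,\dots,p).$$
The Schur complement matrix $M\succ0$ is defined by $Mv=\mathcal A\big(Y(\mathcal A^*v)Y\big)$, so that $\|v\|_M=|\mathcal A^*v|_Y$. We often use two facts:
$$0\prec P\preceq aP'\quad\Longrightarrow\quad |S|_P\le a|S|_{P'},\tag{3}$$
$$\|\mathcal AS\|_{M^{-1}}\le|S|_{Y^{-1}}.\tag{4}$$
For (3), write $P^{1/2}SP^{1/2}=G(P'^{1/2}SP'^{1/2})G^T$, where $G=P^{1/2}P'^{-1/2}$ has $\|G\|^2\le a$. For (4), note that $v^T\mathcal AS=(\mathcal A^*v)\bullet S\le\|v\|_M|S|_{Y^{-1}}$.

Given an approximation $\widehat M$ of $M$ and a step parameter $\theta$, the dual step is
$$\tau^+=\frac{\tau}{1+\theta},\qquad f=\frac b{\tau^+}-\mathcal AY,\qquad \Delta y=\widehat M^{-1}f,\qquad y^+=y+\Delta y.\tag{5}$$
With $Z^+=C-\mathcal A^*y^+$, define the movement of block $j$ and its primal direction by
$$u_j:=|\mathcal A_j^*\Delta y|_{Y_j},\qquad D_j:=(Z_j^+)^{-1}-Z_j^{-1}+3u_j\,(Z_j^{-1}-Y_j).\tag{6}$$
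This choice gives
$$Y_j+D_j-(Z_j^+)^{-1}=(1-3u_j)(Y_j-Z_j^{-1}).\tag{7}$$
Thus the full step would shrink the centrality error of each block at a rate proportional to that block's movement.

### 2.2 Constraint Reduction by Sampling

Let $Y_j=R_j^TR_j$ be the Cholesky factorization. We write $\iota\in j$ if $\iota$ is one of the $n_j^2$ positions in block $j$. Let $a_\iota\in\mathbb R^m$ have as its $i$th component the entry of $R_jA_{ij}R_j^T$ in position $\iota$. Then
$$\sum_{\iota\in j}(a_\iota^Tv)^2=|\mathcal A_j^*v|_{Y_j}^2,\qquad M=\sum_\iota a_\iota a_\iota^T.$$
One vector $a_\iota$ costs $O(c)$, since it is $\mathcal A_j$ applied to the outer product of two rows of $R_j$. The leverage scores $\ell_\iota:=a_\iota^TM^{-1}a_\iota$ sum to $m$.

For an integer $s$, we draw independent *probes* $v_1,\dots,v_s$ from the normal distribution with mean zero and covariance $\widehat M^{-1}$. They define the rates
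$$w_\iota:=\sum_{l=1}^s(a_\iota^Tv_l)^2,\qquad \pi_j:=s\sqrt p\,u_j^2+\frac s{\sqrt p}+\sum_{\iota\in j}w_\iota\ \ge\ 2su_j.\tag{8}$$
We want independent Poisson counts $N_\iota$ with means $w_\iota$, and $N'_j$ with means $s\sqrt p\,u_j^2+s/\sqrt p$. The block counts $T_j:=N'_j+\sum_{\iota\in j}N_\iota$ are then independent Poisson variables with means $\pi_j$. Block $j$ is *active* if $T_j>0$ and *inactive* otherwise. We set
$$Y_j^+=Y_j+\frac{T_j}{\pi_j}D_j,\qquad \widehat M^+=\sum_{\iota:\,N_\iota>0}\frac{N_\iota}{w_\iota}\,a_\iota a_\iota^T.\tag{9}$$
An inactive block requires no computation in (9).

The counts must be drawn without evaluating all the rates. Place the blocks at the leaves of a binary tree of depth $H=\lceil\log_2p\rceil$ with fewer than $2p$ nodes. Once and for all, give each position $\iota$ an independent normal vector $\xi_\iota\in\mathbb R^q$ with mean zero and covariance $I/q$. Node $\nu$ stores the $q\times m$ matrix
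$$S_\nu=\sum_{\iota\text{ below }\nu}\xi_\iota a_\iota^T.$$
Each row of a leaf matrix has the form $\mathcal A_j(R_j^TGR_j)$, where $G$ holds one component of each $\xi_\iota$ with $\iota\in j$. Each internal matrix is the sum of those of its two children. Hence the tree is built in $O(qpc)$ operations, and it is repaired in $O(qc+qmH)$ operations when one $Y_j$ changes.

For a vector $v$, put $Q_\nu=\sum_{\iota\text{ below }\nu}(a_\iota^Tv)^2$ and $\widehat Q_\nu=\|S_\nu v\|^2$.

**Procedure Draw($v$).** Make a Poisson number of *proposals*, with mean $2\widehat Q_{\rm root}$. Treat them independently as follows.

1. Walk from the root to a leaf, choosing each child with probability proportional to its $\widehat Q$. Let $j$ be the leaf reached and $P_j$ the product of the probabilities used.
2. Compute $R_j(\mathcal A_j^*v)R_j^T$. Its entries are the numbers $a_\iota^Tv$ for $\iota\in j$, and they determine $Q_j$.
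3. Accept the proposal with probability $\min\{1,\,Q_j/(2\widehat Q_{\rm root}P_j)\}$. If it is accepted, add one to the count of a position $\iota\in j$, chosen with probability $(a_\iota^Tv)^2/Q_j$.

Let $\gamma=1/(4H+2)$. A call is *accurate* if $|\widehat Q_\nu-Q_\nu|\le\gamma Q_\nu$ at every node.

**Lemma 2.1 (Exact sampling).** *An accurate call returns independent Poisson counts with means $(a_\iota^Tv)^2$. Its number of proposals has mean at most $3\|v\|_M^2$.*

*Proof.* We have $2\widehat Q_{\rm root}\le2(1+\gamma)Q_{\rm root}\le3\|v\|_M^2$. A step from $\nu$ to a child $\nu'$ has probability at least
$$\frac{1-\gamma}{1+\gamma}\,\frac{Q_{\nu'}}{Q_\nu}\ge(1-\gamma)^2\frac{Q_{\nu'}}{Q_\nu}.$$
Multiplying along the walk gives $2\widehat Q_{\rm root}P_j\ge2(1-\gamma)^{2H+1}Q_j\ge Q_j$. So a proposal is credited to $\iota$ with probability exactly $(a_\iota^Tv)^2/(2\widehat Q_{\rm root})$. Classifying a Poisson number of independent trials yields independent Poisson counts. □

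In particular, the distribution of the output of an accurate call does not depend on the $\xi_\iota$. This is what allows us to reuse them at every iteration.

### 2.3 Algorithm SDP:Sampled

For $K\ge1$ iterations and failure probability $\delta\le1/2$, set
$$\alpha=\frac1{100},\quad \theta=\frac{\alpha}{5\sqrt n},\quad \lambda=\ln\frac{16n^2K^2}{\delta},\quad s=\lceil160000\,\lambda\rceil,\quad q=\Big\lceil\frac{8(\lambda+\ln(s+1))}{\gamma^2}\Big\rceil.\tag{10}$$
Thus $s$ and $H$ are $O(\lambda)$, and $q=O(\lambda^3)$. A state $(Y,y,\tau,\widehat M)$ is *good* if it satisfies three conditions.

**Condition 2.1.** For every $j$, $Z_j\succ0$ and $e_j:=\|Z_j^{1/2}Y_jZ_j^{1/2}-I\|_F\le\alpha$.

**Condition 2.2.** $\|b/\tau-\mathcal AY\|_{M^{-1}}\le\alpha/4$.

**Condition 2.3.** $\frac45M\preceq\widehat M\preceq\frac65M$.

Note that $e_j=|Y_j-Z_j^{-1}|_{Z_j}$, and that Condition 2.1 implies
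$$(1-\alpha)Z^{-1}\preceq Y\preceq(1+\alpha)Z^{-1}.\tag{11}$$

---

**Algorithm SDP:Sampled**

1. Input: $\mathcal A$, $b$, $C$, $K$, $\delta$, and a good state with $Y=Z^{-1}$.
2. Compute $\mathcal AY$, draw the vectors $\xi_\iota$, and build the tree.
3. For $k=0,\dots,K-1$:
   - (a) Factor $\widehat M$. Compute the dual step (5) and the probes $v_1,\dots,v_s$.
   - (b) Obtain the $N_\iota$ by adding the outputs of Draw($v_1$), …, Draw($v_s$).
   - (c) Call Draw($v_0$) with $v_0=(s\sqrt p)^{1/2}\Delta y$. Also choose a Poisson number of uniformly random blocks, with mean $s\sqrt p$. Let $N_j'$ be the total count for block $j$ from these two sources.
   - (d) Form $\widehat M^+$ by (9), using the current $Y$.
   - (e) For each active block, compute $Z_j$, $Z_j^+$, $u_j$, $D_j$, $\pi_j$, and $Y_j^+$. Update $\mathcal AY$ and the tree.
   - (f) Replace the state by $(Y^+,y^+,\tau^+,\widehat M^+)$.

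---

Some remarks may help in reading the analysis.

1. The algorithm never tests Conditions 2.1–2.3. We prove that they hold with high probability. If a factorization fails, the algorithm stops.
2. Only nonzero counts are stored.
3. Each iteration forms one Schur complement matrix, where [17] forms two.
4. The primal equation holds only approximately. Its error enters the next vector $f$.
5. The sampling variance in block $j$ is $O(u_j/s)$, while (7) damps the error at a rate proportional to $u_j$. The balance between the two does not depend on how fast the block moves.

## 3 Global Convergence of Algorithm SDP:Sampled

### 3.1 Primal Residual and Blockwise Closeness to the Central Path

We first analyze the *ideal run*, in which every call of Draw is replaced by exact independent Poisson counts with means $(a_\iota^Tv)^2$. For the analysis, a run is stopped as soon as it reaches a state that is not good. We begin with estimates that involve no randomness.

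**Lemma 3.1.** *At a good state, the step (5)–(6) satisfies*

1. $\sum_ju_j^2\le\alpha^2$ *and* $(1-\alpha)Z\preceq Z^+\preceq(1+\alpha)Z$;
2. $|D_j|_{Z_j^+}\le2u_j$ *and* $|D_j|_{Y_j^{-1}}\le2u_j$;
3. $|Y_j+D_j-(Z_j^+)^{-1}|_{Z_j^+}\le(1-u_j)e_j$;
4. $\|f-\mathcal AD\|_{M^{-1}}\le\alpha/8+\alpha/25$.

*Proof.* See Appendix. □

The sampling errors are controlled by a Poisson form of an inequality of Pinelis [18].

**Lemma 3.2.** *Let $T$ be Poisson with mean $\pi>0$. Let $x$ and $v$ belong to a Euclidean space, with $\|v\|\le\pi$. Then*
$$\mathbb E\cosh\|x+(T/\pi-1)v\|\le\cosh\|x\|\cdot\exp(2\|v\|^2/\pi).$$

*Proof.* See Appendix. □

The next lemma is the main step. It shows that every block stays centered, including blocks that have long been inactive.

**Lemma 3.3.** *The ideal run reaches a state violating Condition 2.1 with probability at most $4pK^2e^{-\lambda}$.*

*Proof.* A step from a good state keeps $Z^+\succ0$, by Lemma 3.1. Fix $j$, and put
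$$\sigma=\alpha s/8,\qquad \kappa=4\sigma^2/s=\alpha^2s/16,\qquad \Psi=\cosh(\sigma e_j).$$
Then $\kappa\ge\lambda$ and $\sigma\alpha=2\kappa$.

Condition on a good state and on the probes. By (9),
$$\sigma\big(Y_j^+-(Z_j^+)^{-1}\big)=x+(T_j/\pi_j-1)v,$$
where $x=\sigma\big(Y_j+D_j-(Z_j^+)^{-1}\big)$ and $v=\sigma D_j$. We use the Euclidean norm $|\cdot|_{Z_j^+}$, which is fixed before $T_j$ is drawn. Lemma 3.1 and (8) give
$$|x|_{Z_j^+}\le(1-u_j)\sigma e_j,\qquad |v|_{Z_j^+}\le2\sigma u_j\le\pi_j,\qquad 2|v|_{Z_j^+}^2/\pi_j\le\kappa u_j.$$
The function $\ln\cosh$ is convex and vanishes at zero, so $\cosh((1-u_j)\sigma e_j)\le\Psi^{1-u_j}$. By Lemma 3.2 and the weighted arithmetic-geometric mean inequality,
$$\mathbb E\,\Psi^+\le\Psi^{1-u_j}e^{\kappa u_j}\le(1-u_j)\Psi+u_je^\kappa\le\Psi+e^\kappa.$$

Let $\mathcal G_k$ be the event that states $0,\dots,k$ are good, and let $\Psi_k$ be the value of $\Psi$ at state $k$. The events $\mathcal G_k$ decrease and $\Psi_0=1$. Induction therefore gives
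$$\mathbb E\big[\Psi_k\mathbf 1_{\mathcal G_{k-1}}\big]\le1+ke^\kappa\le2Ke^\kappa\qquad(1\le k\le K).$$
If $e_j>\alpha$, then $\Psi>e^{2\kappa}/2$. By Markov's inequality, the probability that $\mathcal G_{k-1}$ holds and $e_j>\alpha$ at state $k$ is at most $4Ke^{-\kappa}$. Summing over $j$ and $k$ completes the proof. □

**Lemma 3.4.** *Given a good state of the ideal run, the following all hold with probability at least $1-6n^2e^{-\lambda}$:*
$$\tfrac12s\ell_\iota\le w_\iota\le2s\ell_\iota\quad\text{for every }\iota,\tag{12}$$
$$0.9M\preceq\widehat M^+\preceq1.1M,\tag{13}$$
$$\|\mathcal A(Y^+-Y-D)\|_{M^{-1}}\le\alpha/25.\tag{14}$$

*Proof.* See Appendix. □

**Theorem 3.1.** *With probability at least $1-10n^2K^2e^{-\lambda}$, all $K+1$ states of the ideal run are good, and (12) holds at every iteration.*

*Proof.* The exceptional events of Lemmas 3.3 and 3.4 have total probability at most $(4pK^2+6n^2K)e^{-\lambda}\le10n^2K^2e^{-\lambda}$. Suppose that none occurs, and consider a step from a good state. The new state satisfies Condition 2.1.

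By (11) at both states and Lemma 3.1,
$$\frac{1-\alpha}{(1+\alpha)^2}Y\preceq Y^+\preceq\frac{1+\alpha}{(1-\alpha)^2}Y.$$
Thus $Y$ and $Y^+$ agree within a factor $1.031$. By (3), $M$ and $M^+$ agree within a factor $1.031^2<1.07$. Together with (13), this gives Condition 2.3.

Finally,
$$b/\tau^+-\mathcal AY^+=(f-\mathcal AD)-\mathcal A(Y^+-Y-D).$$
By Lemma 3.1 and (14), the $(M^+)^{-1}$-norm of this vector is at most $1.031(\frac18+\frac2{25})\alpha<\alpha/4$. This is Condition 2.2. □

### 3.2 Upper Bound on the Work per Iteration

In the actual run, the arguments of Draw depend on its earlier outputs. The next proof accounts for this dependence.

**Theorem 3.2.** *With probability at least $1-\delta$, all states of Algorithm SDP:Sampled are good, and every iteration*

1. *reads the data of at most $12s(\sqrt p+m)$ blocks,*
2. *forms $\widehat M^+$ from at most $4sm$ rank-one terms, and*
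3. *takes $O(\lambda^5(\sqrt p+m)c+\lambda m^3)$ operations.*

*Proof.* Call the list of probes and counts of a run its *record*. The record determines the states.

Fix the family $\xi=(\xi_\iota)$. The tree is a function of $\xi$ and the current $Y$, so the accuracy of a call is determined before its counts are drawn. Given the preceding record, the probes have the same distribution in the actual and ideal runs. By Lemma 2.1, so do the counts, provided that the calls are accurate. By induction, the two runs assign the same probability to any set of records in which every call is accurate for $\xi$.

The record of the ideal run is independent of $\xi$. Given that record, each $\widehat Q_\nu$ is distributed as $Q_\nu\chi_q^2/q$. By the chi-square bound (17) in the Appendix, some call is inaccurate with probability at most
$$K(s+1)\cdot2p\cdot2e^{-q\gamma^2/8}\le4pKe^{-\lambda}.$$
Now average over $\xi$. Except with probability $(10n^2K^2+4pK)e^{-\lambda}$, the actual run has only accurate calls and satisfies the conclusion of Theorem 3.1.

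Consider an iteration with a good state, accurate calls, and probes satisfying (12). These properties are determined before any proposal is made. We have $\sum_\iota w_\iota\le2sm$ and $\|v_0\|_M^2\le\alpha^2s\sqrt p$. By Lemma 2.1, the total number of proposals and uniform choices is Poisson with mean at most
$$3(2sm+\alpha^2s\sqrt p)+s\sqrt p\le6s(\sqrt p+m).$$
Also, $\sum_\iota N_\iota$ is Poisson with mean at most $2sm$. A Poisson variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $(e/4)^\mu\le e^{-\mu/3}$. This proves the first two claims, with an additional failure probability of at most $2Ke^{-\lambda}$. The total failure probability is at most $16n^2K^2e^{-\lambda}=\delta$.

It remains to count operations. Each call costs $O(qm)$ at the root, and each proposal costs $O(qmH+c)$. Each active block costs $O(sc)$ for (6), (8), and its update in (9), and $O(qc+qmH)$ for the tree. Each sampled position costs $O(c+sm)$ for $a_\iota$ and $w_\iota$. Since $m\le c$, these costs sum to $O(\lambda^5(\sqrt p+m)c)$. Forming and factoring $\widehat M$ and generating the probes take $O(sm^3)$ operations. □

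### 3.3 Infeasible Start and Total Complexity

A few sweeps at the end remove the remaining primal residual.

**Lemma 3.5.** *At a good state, let $r=b/\tau-\mathcal AY$ and $X(h)=\tau\big(Y+Y(\mathcal A^*h)Y\big)$. Define*
$$X^\circ=X(M^{-1}r),\qquad h^0=0,\qquad h^{i+1}=h^i+\widehat M^{-1}(r-Mh^i).$$
*Then $\mathcal AX^\circ=b$. Both $X^\circ$ and $X(h^i)$ are positive definite and have inner product at most $2n\tau$ with $Z$. For the restriction to any set $J$ of blocks,*
$$\|(X(h^i)-X^\circ)_J\|_F\le4^{-i}\|X^\circ_J\|.$$

*Proof.* See Appendix. □

To obtain a starting point we use the classical device of two artificial variables; see Monteiro and Adler [15] for LP. Put
$$\beta=4n\rho,\qquad g=b-\mathcal A(\beta I),\qquad F=\beta I-C,$$
and consider
$$\begin{aligned}\min\ \ &C\bullet X+\beta^2x'\\ \text{s.t.}\ \ &\mathcal AX+x'g=b,\qquad F\bullet X+x''=\beta\operatorname{tr}F+\beta^2,\\ &X\succeq0,\quad x',x''\ge0.\end{aligned}\tag{15}$$
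With dual variables $(y,y_0)$, the slacks of (15) are
$$Z=C-\mathcal A^*y-y_0F,\qquad z'=\beta^2-g^Ty,\qquad z''=-y_0.$$
This problem has $m+1$ independent constraints, $p+2$ blocks, order $n+2$, and block cost $O(c)$. The point $(X,x',x'')=(\beta I,1,\beta^2)$ is feasible. The choice $(y,y_0)=(0,-1)$ gives the slacks $(\beta I,\beta^2,1)$. Hence this pair lies on the central path with $\tau_0=\beta^2$.

**Lemma 3.6.** *Under Assumption 2.1, any primal-dual feasible point of (15) with duality gap at most $\epsilon$ satisfies*
$$\|b-\mathcal AX\|\le\epsilon/2,\qquad \|C-Z-\mathcal A^*y\|_F\le\epsilon/2,\qquad \operatorname{tr}X\le3n\beta.$$

*Proof.* See Appendix. □

The first $\widehat M$ comes from the following theorem of Cohen [5]. For any matrix $W$ with $m$ columns, a random sparse sign matrix $\Pi$, suitably scaled, with $O(m\ln(m/\delta))$ rows and $O(\ln(m/\delta))$ nonzeros per column satisfies
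$$\tfrac45W^TW\preceq(\Pi W)^T(\Pi W)\preceq\tfrac65W^TW\tag{16}$$
with probability at least $1-\delta/2$. We can now state the main result.

**Theorem 3.3.** *Let Assumption 2.1 hold, let $0<\epsilon,\delta\le1/2$, and let $L=\ln(n\rho/\epsilon)$. With probability at least $1-\delta$, Algorithm SDP:Sampled applied to (15), followed by the refinement of Lemma 3.5, yields $X\succ0$, $y$, and $Z\succ0$ with*
$$\max\big(X\bullet Z,\ \|b-\mathcal AX\|,\ \|C-Z-\mathcal A^*y\|_F\big)\le\epsilon,$$
*and the following bounds hold with $\lambda=O(\ln(nL/\delta))$.*

1. *There are $O(\sqrt n\,L)$ iterations.*
2. *Each iteration reads $O(\lambda(\sqrt p+m))$ blocks and forms one Schur complement matrix, from $O(\lambda m)$ rank-one terms.*
3. *The number of operations, including setup and refinement, is*
$$O\Big(\lambda^5\sqrt n\,L\,\big[(\sqrt p+m)c+m^3\big]\Big).$$

*Proof.* Start at the central point of (15) given above. There $Y$ is diagonal, so the matrix $W$ with rows $a_\iota^T$ is a rescaling of the data. By (16), we obtain an $\widehat M$ satisfying Condition 2.3 in $O(\lambda pc+\lambda m^3)$ operations, except with probability $\delta/2$.

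Run the algorithm with the parameters (10) for problem (15), with failure probability $\delta/2$, for
$$K=\left\lceil\frac{\ln\big(2(n+2)\beta^2/\epsilon\big)}{\ln(1+\theta)}\right\rceil=O(\sqrt n\,L)$$
iterations. By Theorem 3.2, the final state is good, and it has $2(n+2)\tau\le\epsilon$.

Apply Lemma 3.5 to (15) with $i=\lceil\log_4(6n\rho\beta/\epsilon)\rceil=O(L)$. Let $J$ be the set of original blocks. Output $X=X(h^i)_J$, together with $y$ and the slack $Z$ of those blocks. Then $X\succ0$, $Z\succ0$, and $X\bullet Z\le\epsilon$.

Lemma 3.6 applies to $X^\circ$ and the final dual point. It bounds the dual residual, and it gives
$$\|b-\mathcal AX\|\le\|b-\mathcal AX_J^\circ\|+\rho\|X-X_J^\circ\|_F\le\epsilon/2+\rho\,4^{-i}\cdot3n\beta\le\epsilon.$$

Theorem 3.2 bounds the work of the iterations. Building the tree costs $O(\lambda^3pc)$. The refinement costs $O(m^3+L(pc+m^2))$, since each product $Mh^i$ takes one sweep. Because $p\le\sqrt{np}$, all these costs are within the stated bound. □

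**Corollary 3.1.** *Under the assumptions of Theorem 3.3, and with the same probability, the following hold.*

1. *If $d$ is bounded, the number of operations is $\tilde O((nm+m^3\sqrt n)L)$.*
2. *If all blocks are dense of order $d\le m$, and $p\ge m^4$, it is $\tilde O(\sqrt d\,L\cdot pmd^2)$. The input has $\Theta(pmd^2)$ entries.*

*Proof.* In the first case, $c=O(m)$ and $p\le n$. In the second, $c=\Theta(md^2)$, $n=pd$, $m\le\sqrt p$, and $m^3\le c\sqrt p$. □

## 4 Conclusions

We have shown that constraint reduction for block diagonal SDP can come with a guarantee on the work saved. Under Assumption 2.1, and with high probability, $O(\sqrt n\,L)$ iterations suffice, and each reads $\tilde O(\sqrt p+m)$ blocks. For sufficiently many dense blocks of bounded order, the total work is linear in the input up to logarithmic factors.

Unlike the algorithm of [17], ours is randomized and takes steps of a fixed length. Its constants are large, the analysis assumes exact arithmetic, and we make no claim about practical performance.

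The bound charges every block the cost of the most expensive one, so a version for blocks of very different sizes would be useful. We also do not know whether the factor $\sqrt d$ in Corollary 3.1 is necessary. Combining our update with the barrier of [20] might lower the term $m^3\sqrt n$.

## A Appendix: Proofs

We use two standard inequalities. A chi-square variable with $t$ degrees of freedom satisfies [24, Example 2.11]
$$\Pr\big(|\chi_t^2/t-1|\ge\eta\big)\le2e^{-t\eta^2/8}\qquad(0<\eta<1).\tag{17}$$
Next, let $\Sigma$ be a finite sum of independent random positive semidefinite $m\times m$ matrices, each of norm at most $B$, with $\mathbb E\Sigma=I$. The matrix Chernoff inequality [23, Theorem 1.1] gives
$$\Pr\big(\|\Sigma-I\|\ge\eta\big)\le2m\,e^{-\eta^2/(3B)}\qquad(0<\eta<1).\tag{18}$$

**Proof of Lemma 3.1.** Write $f=(1+\theta)(b/\tau-\mathcal AY)+\theta\mathcal AY$. By (4), $\|\mathcal AY\|_{M^{-1}}\le\sqrt n$. Hence
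$$\|f\|_{M^{-1}}\le(1+\theta)\alpha/4+\alpha/5\le\alpha/2.$$
By Condition 2.3, the eigenvalues of $M^{1/2}\widehat M^{-1}M^{1/2}$ lie in $[5/6,5/4]$. Therefore
$$\Big(\sum_ju_j^2\Big)^{1/2}=\|\Delta y\|_M\le\frac{5\alpha}8,\qquad \|f-M\Delta y\|_{M^{-1}}\le\frac\alpha8.\tag{19}$$

Fix $j$, and set
$$V=Z_j^{-1/2}(\mathcal A_j^*\Delta y)Z_j^{-1/2},\qquad \Lambda=Z_j^{1/2}Y_jZ_j^{1/2}.$$
By (3) and (11), $\|V\|_F\le u_j/(1-\alpha)\le1.02u_j\le0.0064$. Since $Z_j^+=Z_j^{1/2}(I-V)Z_j^{1/2}$, part 1 follows.

We also have $Z_j^+\preceq(1+2u_j)Z_j$. By (3) and (7), the left side of part 3 is at most
$$(1+2u_j)(1-3u_j)e_j\le(1-u_j)e_j.$$

Next, (6) gives
$$Z_j^{1/2}D_jZ_j^{1/2}=V+V^2(I-V)^{-1}+3u_j(I-\Lambda).$$
The three terms have Frobenius norms at most $1.02u_j$, $0.007u_j$, and $0.03u_j$. So $|D_j|_{Z_j}\le1.06u_j$. Both $Z_j^+$ and $Y_j^{-1}$ are at most $Z_j/(1-\alpha)$, and part 2 follows from (3).

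Finally, let $E=D-Y(\mathcal A^*\Delta y)Y$, so that $\mathcal AD=M\Delta y+\mathcal AE$. We have
$$Z_j^{1/2}E_jZ_j^{1/2}=(V-\Lambda V\Lambda)+V^2(I-V)^{-1}+3u_j(I-\Lambda),$$
and $\|V-\Lambda V\Lambda\|_F\le(2\alpha+\alpha^2)\|V\|_F\le0.021u_j$. Thus
$$|E_j|_{Y_j^{-1}}\le\frac{0.058\,u_j}{1-\alpha}\le0.06u_j.$$
By (4) and (19), $\|\mathcal AE\|_{M^{-1}}\le0.06\cdot5\alpha/8\le\alpha/25$. Together with (19), this proves part 4. □

**Proof of Lemma 3.2.** The function $\varphi(x)=\cosh\|x\|$ is smooth. Its Hessian has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|$, both at most $\varphi(x)$. Also, $\varphi(x+w)\le\varphi(x)e^{\|w\|}$. Taylor's formula with integral remainder gives
$$\varphi(x+w)\le\varphi(x)+\langle\nabla\varphi(x),w\rangle+\varphi(x)\big(e^{\|w\|}-1-\|w\|\big).$$
Take $w=(T/\pi-1)v$, which has mean zero, and put $a=\|v\|/\pi\le1$. Then $\|w\|=a|T-\pi|$, and
$$\mathbb E\,e^{\pm a(T-\pi)}=\exp\big(\pi(e^{\pm a}-1\mp a)\big)\le e^{\pi a^2}.$$
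Since $e^{|t|}-1-|t|\le e^t+e^{-t}-2$ for all real $t$,
$$\mathbb E\,\varphi(x+w)\le\varphi(x)\big(2e^{\pi a^2}-1\big)\le\varphi(x)e^{2\pi a^2}.\qquad\square$$

**Proof of Lemma 3.4.** The rate $w_\iota$ is distributed as $(a_\iota^T\widehat M^{-1}a_\iota)\chi_s^2$. By Condition 2.3, the first factor lies between $\frac56\ell_\iota$ and $\frac54\ell_\iota$. There are at most $n^2$ positions. By (17) with $\eta=2/5$, (12) fails with probability at most $2n^2e^{-s/50}$. From now on we condition on probes that satisfy (12).

To prove (13), discard the positions with $a_\iota=0$. For a large integer $t$, replace each $N_\iota$ by a sum of $t$ independent Bernoulli variables with mean $w_\iota/t$. Then $M^{-1/2}\widehat M^+M^{-1/2}$ has mean $I$. It is a sum of independent positive semidefinite terms of norm at most $\ell_\iota/w_\iota\le2/s$. By (18), (13) fails with probability at most $2me^{-s/600}$. As $t\to\infty$, the binomial counts converge in total variation to the Poisson counts, so the same bound holds for those.

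To prove (14), let $\bar\ell_j=\sum_{\iota\in j}\ell_\iota$ and $\zeta_j=M^{-1/2}\mathcal A_jD_j$. The vector $\mathcal A_jD_j$ is a combination of the $a_\iota$ with $\iota\in j$. Its coefficients are the entries of $R_j^{-T}D_jR_j^{-1}$, a matrix of Frobenius norm $|D_j|_{Y_j^{-1}}\le2u_j$. By the Cauchy–Schwarz inequality,
$$\|\zeta_j\|\le2u_j\bar\ell_j^{\,1/2}.$$
By (8) and (12),
$$\pi_j\ge su_j^2+\tfrac12s\bar\ell_j\ge su_j\bar\ell_j^{\,1/2}.$$
With $\sigma=s/8$, it follows that $\sigma\|\zeta_j\|\le\pi_j$ and $2\sigma^2\|\zeta_j\|^2/\pi_j\le su_j^2/4$. Applying Lemma 3.2 to the independent counts $T_j$ in turn gives
$$\mathbb E\cosh\Big(\sigma\Big\|\sum_j(T_j/\pi_j-1)\zeta_j\Big\|\Big)\le e^{s\alpha^2/4}=e^{s/40000}.$$
The norm here is the left side of (14), and $\sigma\alpha/25=s/20000$. By Markov's inequality, (14) fails with probability at most $2e^{-s/40000}$.

Linear independence gives $m\le n^2$. The three failure probabilities therefore sum to at most $6n^2e^{-\lambda}$. □

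**Proof of Lemma 3.5.** Let $h^\circ=M^{-1}r$. Then $\mathcal AX^\circ=\tau(\mathcal AY+Mh^\circ)=b$.

By Conditions 2.2 and 2.3, $\|h^\circ\|_M\le\alpha/4$, and $I-\widehat M^{-1}M$ has $M$-norm at most $1/4$. Thus $\|h^i-h^\circ\|_M\le4^{-i}\alpha/4$. For $h=h^\circ$ or $h=h^i$ we have $|\mathcal A^*h|_Y\le\alpha$, and so
$$(1-\alpha)\tau Y\preceq X(h)\preceq(1+\alpha)\tau Y.$$
By (11), $X(h)\bullet Z\le(1+\alpha)^2n\tau\le2n\tau$. Finally,
$$\|(X(h^i)-X^\circ)_J\|_F\le\tau\|Y_J\|\,\|h^i-h^\circ\|_M\le\frac{\|X_J^\circ\|}{1-\alpha}\cdot\frac{4^{-i}\alpha}4\le4^{-i}\|X_J^\circ\|.\qquad\square$$

**Proof of Lemma 3.6.** We have $\frac34\beta I\preceq F\preceq\frac54\beta I$ and $0\preceq\beta I-X^*\preceq\beta I$. Since $g=\mathcal A(X^*-\beta I)$,
$$\|g\|\le\rho\sqrt n\,\beta\le\beta^2/4,\qquad \|F\|_F\le\tfrac54\sqrt n\,\beta\le\beta^2/2.$$

Extend $(X^*,y^*,Z^*)$ to problem (15) by setting $x'_*=0$ and $y_0^*=0$, so that $z''_*=0$. The two remaining variables are
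$$x''_*=\beta^2+F\bullet(\beta I-X^*)\ge\beta^2,$$
$$z'_*=\beta^2-(X^*-\beta I)\bullet(C-Z^*)\ge\beta^2-2n\rho\beta=\beta^2/2.$$
The extended point is therefore feasible, with duality gap zero.

A difference of primal feasible points is orthogonal to a difference of dual slacks. Hence the gap of the given point equals
$$X\bullet Z^*+X^*\bullet Z+x'z'_*+x''_*z''.$$
All four terms are nonnegative, so $x'\le2\epsilon/\beta^2$ and $z''\le\epsilon/\beta^2$. The first two claims follow from $b-\mathcal AX=x'g$ and $C-Z-\mathcal A^*y=-z''F$. The last follows from
$$\tfrac34\beta\operatorname{tr}X\le F\bullet X\le\beta\operatorname{tr}F+\beta^2\le\tfrac94n\beta^2.\qquad\square$$
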